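\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Golden ratio algorithms without the Lipschitz-type condition\\
for almost every convex-concave equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear rates for explicit proximal-like methods in equilibrium programming are usually proved under a Lipschitz-type condition and strong pseudomonotonicity. We show that both assumptions can be dropped for almost every convex-concave saddle point problem. Take any continuous convex-concave function and add a linear term. For Lebesgue almost every such term, every limit of the problem, suitably rescaled at its solution, has a bilinear coupling and so satisfies the Lipschitz-type condition. We deduce that a golden ratio algorithm which solves one convex program per iteration, to a central approximate minimizer, converges $R$-linearly. A variant which estimates the bilinear coupling converges $R$-superlinearly. No method that uses only function values and subgradients has the latter property.
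\end{abstract}

\section{Introduction}
The equilibrium problem (shortly, EP) asks for a point $z^*$ of a convex set $C$ such that $f(z^*,w)\ge0$ for all $w\in C$ \cite{BO}. The proximal point method solves a regularized EP at each step. Explicit methods, such as the extragradient method \cite{QMN}, only solve convex programs built from a \emph{section} $f(z,\cdot)$ of the bifunction. Their analysis relies on Mastroeni's Lipschitz-type condition \cite{Mas}
\[
f(z,z'')-f(z,z')-f(z',z'')\le c_1\|z-z'\|^2+c_2\|z'-z''\|^2. \tag{LC}
\]

Malitsky's golden ratio algorithm \cite{Mal}, carried over to EPs by Vinh \cite{Vinh}, needs one such program per iteration. Hieu, Strodiot and Muu \cite{HSM} showed that $c_1$ and $c_2$ need not be known, and proved an $R$-linear rate under (LC) and strong pseudomonotonicity. Recent methods for variational inequalities allow larger or adaptive steps but still assume Lipschitz continuity, at least locally \cite{OTL,STV}. For saddle point problems, Bo\c t, Csetnek and Sedlmayer \cite{BCS} allow the coupling to be nonsmooth in one of the two variables. Inexact versions of (LC) cover general nonsmooth problems with sublinear rates \cite{Sto}, and cutting plane methods solve them at a linear rate \cite{NOR}.

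For the proximal point method, a linear rate is known to be generic. It follows from a Lipschitz property of the inverse operator at one point \cite{R76}, which holds for almost every linear perturbation by Mignot's theorem \cite{Mig}. See \cite{R90} for the corresponding second-order theory of saddle functions, and \cite{DIL} for finer generic properties of semialgebraic minimization problems. This argument does not reach explicit methods. A second-order expansion rescales all directions equally, and so loses the directions of faster than quadratic growth. A small error in such a direction can change the section $f(z,\cdot)$ a great deal.

In this paper we consider the bifunction of an \emph{arbitrary} continuous convex-concave function. For almost every linear perturbation we prove three results.
\begin{enumerate}
\item If each direction is rescaled according to its own growth, then every limit of the problem at its solution is separable up to a bilinear term (Theorem \ref{T1}). In this sense (LC) holds automatically in the limit.
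\item The golden ratio algorithm converges $R$-linearly, provided each program is solved to a central point of its set of approximate minimizers (Theorem \ref{T2}).
\item The left-hand side of (LC), which sets the stepsize in \cite{HSM}, can be used to estimate the bilinear term. This gives an $R$-superlinear method, which reaches accuracy $\varepsilon$ with $o(\log(1/\varepsilon))$ sections (Theorem \ref{T3}).
\end{enumerate}
The third method resembles that of Josephy and Newton \cite{Jos}, but needs no derivative and no regularity assumption. We know of no earlier superlinear result in this generality. Cutting plane methods, and all other methods based on values and subgradients, cannot achieve one (Proposition \ref{P1}). Our results are asymptotic: they do not bound the length of the initial phase.

Two classical ideas enter the proof. The covering argument is modelled on those for Macbeath regions \cite{ELR} and for sections of convex functions \cite{CG}. The integrability of the minors of a monotone map comes from Alberti and Ambrosio \cite{AA}.

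Sect.~\ref{pre} collects definitions and known facts, and Sect.~\ref{str} proves the structure theorem. The algorithms and their rates are in Sect.~\ref{alg}. Sect.~\ref{ill} gives examples and the lower bound.

\section{Preliminaries}\label{pre}
A \emph{body} is a compact convex set with nonempty interior. Let $X\subset\R^p$ and $Y\subset\R^q$ be bodies, $m=p+q$ and $C=X\times Y$. Let $\Phi:C\to\R$ be continuous, convex in $x$ and concave in $y$. Nothing else is assumed about $\Phi$. For $z=(x,y)$ and $w=(x',y')$ in $C$, and $v\in\R^m$, put
\[
f(z,w)=\Phi(x',y)-\Phi(x,y'),\qquad f_v(z,w)=f(z,w)-\ip v{w-z}.
\]
Thus $f_v(z,w)=-f_v(w,z)$. Sections are extended by $+\infty$ outside $C$. Our problem is
\[
\text{find } z^*\in C \text{ such that } f_v(z^*,w)\ge0 \text{ for all } w\in C. \tag{EP$_v$}
\]
The \emph{operator} of $f$ is $A(z)=\partial f(z,\cdot)(z)$ for $z\in C$. Its values are products of closed convex sets, and $z$ solves (EP$_v$) if and only if $v\in A(z)$. By the minimax theorem, $A$ is maximal monotone and onto. We write
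\[
F_z(w)=f_v(z,w)+\tfrac12\|w-z\|^2,\qquad \gap(z)=-\min F_z,\qquad W(z,t)=\{F_z\le t\}.
\]
For a $p\times q$ matrix $B$, let $K_B(x,y)=(By,-B^Tx)$. This map is skew and has norm $\|B\|$. Block matrices refer to the splitting $\R^p\times\R^q$. The set $\mathbb B$ is the product of the two unit balls, and $|E|$ is Lebesgue measure. The letter $\Lambda$ denotes constants that may change from line to line.

We use the following facts from \cite[Chapters 7, 11, 12]{RW}. All functions in them are proper, closed and convex, and $\xrightarrow{e}$ denotes epi-convergence.
\begin{itemize}
\item[(P1)] A sequence with $\chi_n\ge\chi_n(0)=0$ has an epi-convergent subsequence. If $\inter\dom\chi\ne\emptyset$, then $\chi_n\xrightarrow{e}\chi$ is equivalent to pointwise convergence on a dense set. It is also equivalent to uniform convergence on compact sets that avoid the boundary of $\dom\chi$.
\item[(P2)] If $\chi_n\xrightarrow{e}\chi$, then $\chi_n^*\xrightarrow{e}\chi^*$ and $\partial\chi_n\to\partial\chi$ graphically. Conversely, graphical convergence implies epi-convergence if all the functions have minimum $0$ at the origin.
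\item[(P3)] Let $\chi_n\xrightarrow{e}\chi$, where $\chi$ has bounded sublevel sets. Then $\min\chi_n\to\min\chi$, and $\{\chi_n\le s_n\}\to\{\chi\le s\}$ in the Hausdorff metric whenever $s_n\to s>\min\chi$.
\item[(P4)] Maximal monotone operators whose graphs contain the origin have a subsequence that converges graphically to a maximal monotone operator. If maximal monotone $A_n$ converge graphically to $A_\infty$, and $A_\infty^{-1}(0)$ is nonempty and bounded, then the sets $A_n^{-1}(0)$ are eventually uniformly bounded.
\end{itemize}

Let $0<\kappa\le1$. A point $z$ of a body $W$ is \emph{$\kappa$-central} if $z-\kappa(W-z)\subset W$. By Minkowski's theorem, the centroid is $1/m$-central. By convexity, a $\kappa$-central point satisfies
\begin{equation}\label{cen}
z+\tfrac\kappa2(W-W)\subset W,
\end{equation}
so it is an interior point. Suppose that bodies $W_n$ converge to a body $W$ and that $z_n\to z$. If each $z_n$ is $\kappa$-central in $W_n$, then $z$ is $\kappa$-central in $W$. Conversely, if $z$ is $\kappa$-central and $\kappa'<\kappa$, then $z_n$ is eventually $\kappa'$-central.

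We call $z\in C$ \emph{$(t,\kappa)$-centered} if it is $\kappa$-central in $W(z,t)$. This property depends only on the section at $z$.

\begin{lemma}\label{Lcen}
A $(t,\kappa)$-centered point satisfies $\gap(z)\le t/\kappa$. If $t>0$ and $\kappa<1/m$, then the set of $(t,\kappa)$-centered points has nonempty interior.
\end{lemma}
\begin{proof}
Let $w$ minimize $F_z$. Convexity on the segment from $w$ to $z-\kappa(w-z)$ gives $0=(1+\kappa)F_z(z)\le t-\kappa\gap(z)$. The centroid of $W(z,t)$ depends continuously on $z\in C$, so this map has a fixed point by Brouwer's theorem. All nearby points are $(t,\kappa)$-centered.
\end{proof}

For a convex-concave function $\Psi$ and $u=(a,b)$, consider the second differences
\begin{align*}
j_1(u;\alpha)&=\Psi(a+\alpha,b)+\Psi(a-\alpha,b)-2\Psi(u),\\
j_2(u;\beta)&=2\Psi(u)-\Psi(a,b+\beta)-\Psi(a,b-\beta).
\end{align*}
They are nonnegative, and they are even and convex in the increment.

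\begin{lemma}\label{L9}
Both $j_1((a,b+\beta);\alpha)$ and $j_2((a+\alpha,b);\beta)$ are at most $2j_1(u;\alpha)+2j_2(u;\beta)$.
\end{lemma}
\begin{proof}
The four nonnegative numbers $j_1((a,b\pm\beta);\alpha)$ and $j_2((a\pm\alpha,b);\beta)$ add up to this bound, since the values at the four corners cancel.
\end{proof}

\section{Generic Lipschitz-type Property}\label{str}
This section is devoted to the following result.

\begin{theorem}\label{T1}
For almost every $v\in\R^m$, problem {\rm(EP$_v$)} has a unique solution $z^*$, and there are $\ell>0$ and a matrix $B$ with the following properties.

{\rm(i)} $\|z-z^*\|^2\le\ell\gap(z)$ for all $z\in C$.

{\rm(ii)} Every positive sequence $t_n\to0$ has a subsequence for which there exist
\begin{itemize}
\item invertible block diagonal matrices $S_n$ with $S_n/\sqrt{t_n}\to S$, and
\item a closed convex function $h\ge h(0)=0$ such that $\inter\dom h\ne\emptyset$ and $g=h+\frac12\|S\cdot\|^2$ has bounded sublevel sets,
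\end{itemize}
such that the bifunctions
\[
f_n(z,w)=t_n^{-1}f_v(z^*+S_nz,z^*+S_nw),\qquad f_\infty(z,w)=h(w)-h(z)+\ip{K_BSz}{Sw}
\]
satisfy $f_n(z_n,\cdot)\xrightarrow{e}f_\infty(z,\cdot)$ whenever $z_n\to z\in\inter\dom h$. Moreover, the operators of $f_n$ converge graphically to $A_\infty=\partial h+S^TK_BS$.
\end{theorem}

We call $f_\infty$ a \emph{blow-up}. It satisfies (LC) in the seminorm $\|S\cdot\|$ with $c_1=c_2=\|B\|/2$. The matrix $S$ may be singular. The function $h$ may be nonsmooth and may depend on the subsequence, but $B$ does not.

The proof is a density argument for the conjugate of $\Phi$, with boxes adapted to that function in place of balls.

\subsection{The conjugate function and its boxes}
Let $\mathcal G$ be the graph of $A$. For any matrix $B$, the map $J=J_B=(A-K_B+I)^{-1}$ is defined on $\R^m$ and satisfies
\begin{equation}\label{firm}
\|Ju-Ju'\|^2\le\ip{u-u'}{Ju-Ju'}.
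\end{equation}
Hence $\pi_B(z,v)=v+z-K_Bz$ is a bi-Lipschitz map of $\mathcal G$ onto $\R^m$. All these maps define the same null sets in $\mathcal G$, and the projection $(z,v)\mapsto v$ sends them to null sets.

Put $\Phi_B(x,y)=\Phi(x,y)-\ip x{By}+\frac12\|x\|^2-\frac12\|y\|^2$ and
\[
\Psi(a,b)=\max_{x\in X}\min_{y\in Y}\{\ip ax-\ip by-\Phi_B(x,y)\}.
\]
This function is convex-concave, and $\nabla\Psi=\Sigma J$ with $\Sigma=\operatorname{diag}(I,-I)$. For $\omega=(\alpha,\beta)$ define
\begin{gather*}
\Psi^u(\omega)=\Psi(u+\omega)-\Psi(u)-\ip{\nabla\Psi(u)}\omega,\qquad
\psi_1^u(\alpha)=\Psi^u(\alpha,0),\qquad \psi_2^u(\beta)=-\Psi^u(0,\beta),\\
\psi^u(\omega)=\psi_1^u(\alpha)+\psi_2^u(\beta),\qquad
\Delta^u(\omega)=\Psi^u(\omega)-\psi_1^u(\alpha)+\psi_2^u(\beta).
\end{gather*}
Thus $\Delta^u(\omega)$ is the mixed difference of $\Psi$ over a rectangle. The functions $\psi_i^u$ are nonnegative and convex, with $1$-Lipschitz gradients. We have
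\begin{equation}\label{psi}
\psi^u(\omega)\le\ip\omega{J(u+\omega)-Ju},\qquad
\psi^u(\omega+e)\le2\psi^u(\omega)+\|e\|^2.
\end{equation}
The first inequality is the sum of the gradient inequalities for $\Psi^u$ from $\omega$ to $(\alpha,0)$ and to $(0,\beta)$. The second follows from $\|\nabla\psi^u\|^2\le2\psi^u$. Also,
\begin{equation}\label{flat}
\psi^u(\omega)=0\quad\Longrightarrow\quad J(u+\omega)=Ju.
\end{equation}
Indeed, $\nabla\psi^u(\omega)=0$ in this case. So \eqref{firm} gives $J(u+(\alpha,0))=J(u+(0,\beta))=Ju$, and the fibers of $J$ are products.

Finally, for $0<s\le1$,
\begin{equation}\label{har}
|\Psi^u(\omega)|\le\frac2s\,\psi^u(\omega)+\frac1{s^2}\max_\pm|\Psi^u(\pm(s\alpha,-s\beta))|.
\end{equation}
Concavity gives $s\Psi^u(\alpha,\beta)+\Psi^u(\alpha,-s\beta)\le(1+s)\psi^u_1(\alpha)$. Convexity gives $\Psi^u(s\alpha,-s\beta)\le s\Psi^u(\alpha,-s\beta)$. Together these bound $\Psi^u(\omega)$ from above, and the lower bound is symmetric.

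Fix a truncation radius $\rho>0$, put $\sigma=1/128$, and define the boxes
\begin{gather*}
T(u,t)=\{\alpha:\|\alpha\|\le\rho,\ j_1(u;\alpha)\le t\}\times\{\beta:\|\beta\|\le\rho,\ j_2(u;\beta)\le t\},\\
Q(u,t)=u+\sigma T(u,t).
\end{gather*}
Each $T(u,t)$ is a symmetric body, and $T(u,st)\subset sT(u,t)$ for $s\ge1$.

\begin{lemma}\label{Lcov}
Let $E$ be measurable, $k\ge1$ and $\delta>0$. Consider all $u$ and $t\le1$ with $|E\cap Q(u,t)|>\delta|Q(u,t)|$. The union of the corresponding sets $u+kT(u,t)$ has outer measure at most $(517k/\sigma)^m|E|/\delta$.
\end{lemma}
\begin{proof}
Let $\omega=(0,\beta)\in\frac12T(u,t)$ and $(\alpha',\beta')\in T(u,t)$. Lemma \ref{L9} gives $j_1(u+\omega;\alpha')\le4t$. Moreover,
\[
j_2(u+\omega;\beta'/2)\le\psi_2^u(\beta+\beta'/2)+\psi_2^u(\beta-\beta'/2)\le2t.
\]
So $T(u,t)\subset4T(u+\omega,t)$. The same holds for moves in the first block. Two moves give $T(u,t)\subset16T(u+\omega,t)$ for every $\omega\in\frac18T(u,t)$. If $u'\in Q(u,t)$, this applies in both directions, so
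\[
\tfrac1{16}T(u,t)\subset T(u',t)\subset16T(u,t).
\]
Hence, if $Q(u,t)$ meets $Q(u',t')$ and $t'\le2t$, then $T(u',t')\subset512T(u,t)$ and $u'+kT(u',t')\subset u+517kT(u,t)$.

Among the boxes in the statement, select a maximal disjoint family, going through the ranges $2^{-i-1}<t\le2^{-i}$ for $i=0,1,\dots$. Its total measure is at most $|E|/\delta$. Every box $Q(u',t')$ in the statement meets a selected $Q(u,t)$ with $t'\le2t$. The bound follows.
\end{proof}

Where $J$ is differentiable, the Hessian of $\Psi$ is symmetric, so
\[
DJ=\begin{pmatrix}P_1&N\\-N^T&P_2\end{pmatrix},\qquad P_1,P_2\succeq0.
\]
Let $E(B,\delta)$ be the complement of the set of points at which $J$ is differentiable and
\[
|\ip\alpha{N\beta}|\le\delta\,(\ip\alpha{P_1\alpha}+\ip\beta{P_2\beta})\quad\text{for all }\alpha,\beta .
\]

\begin{lemma}\label{Lloc}
For each integer $k\ge1$ there is $\delta_k\in(0,1/k]$, depending only on $m$ and $k$, such that $|E(B,\delta_k)\cap Q(u,t)|\le\delta_k|Q(u,t)|$ implies
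\begin{equation}\label{dec}
|\Delta^u|\le t/k\quad\text{on }\tfrac\sigma2T(u,t).
\end{equation}
\end{lemma}
\begin{proof}
Assume the density bound with some $\delta\le1$. Make a block linear change of variables and rescale $\Psi$. By John's theorem we may suppose that $u=0$, $t=1$ and $\mathbb B\subset T\subset\sqrt m\,\mathbb B$, where $T=T(0,1)$. The inequality defining $E(B,\delta)$ is unaffected. Below, constants depend only on $m$.

Put $M=1+\max_T|\Psi^0|$. By convexity and concavity, $\|\nabla\Psi^0\|\le\Lambda M$ on $Q=\sigma T$. Integration along coordinate lines gives $\int_Q(\operatorname{tr}P_1+\operatorname{tr}P_2)\le\Lambda M$.

On a plane parallel to the axes $a_i$ and $b_j$, the map $(\partial_{a_i}\Psi^0,-\partial_{b_j}\Psi^0)$ is monotone and Lipschitz. Adding $\epsilon I$ makes it injective, with Jacobian
\[
((P_1)_{ii}+\epsilon)((P_2)_{jj}+\epsilon)+N_{ij}^2\ge N_{ij}^2 .
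\]
The area formula and Fubini's theorem give $\int_Q\|N\|^2\le\Lambda M^2$. Use the Cauchy--Schwarz inequality on $E(B,\delta)$ and the trace bound on its complement. This yields $\int_Q\|N\|\le\Lambda\sqrt\delta\,M$.

Let $\omega=(\alpha,\beta)\in\frac\sigma2T$ and $r\le\sigma/2$. For almost every $e$ with $\|e\|\le r$,
\[
\Delta^e(\omega)=\int_0^1\!\!\int_0^1\ip\alpha{N(e+(s\alpha,s'\beta))\beta}\,ds\,ds',\qquad
|\Delta^e(\omega)-\Delta^0(\omega)|\le\Lambda Mr.
\]
Averaging over $e$ gives $|\Delta^0(\omega)|\le\Lambda M(r+r^{-m}\sqrt\delta)$. With a suitable $r$, this is at most $\eta(\delta)M$, where $\eta(\delta)\to0$ as $\delta\to0$. Since $\psi^0\le2$ on $T$, inequality \eqref{har} with $s=\sigma/2$ gives $M\le\Lambda+\Lambda\eta(\delta)M$. So $M\le2\Lambda$ for small $\delta$, and \eqref{dec} follows.
\end{proof}

\subsection{Decoupling at almost every point}
Call $\gamma\in\mathcal G$ \emph{regular} if $J_0$ is differentiable at $\pi_0(\gamma)$. Almost every point is regular. At a regular point, $\mathcal G$ has a tangent space $\mathcal T_\gamma$. Every $J_B$ is then differentiable at $\pi_B(\gamma)$, because $\pi_B\circ\pi_0^{-1}$ is bi-Lipschitz and differentiable at $\pi_0(\gamma)$. We say that $B$ \emph{fits} $\gamma$ if
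\begin{equation}\label{fit}
\ip\nu{\zeta'}-\ip{\nu'}\zeta=2\ip{K_B\zeta}{\zeta'}\quad\text{for all }(\zeta,\nu),(\zeta',\nu')\in\mathcal T_\gamma .
\end{equation}

\begin{lemma}\label{Lfit}
Every regular point $\gamma$ is fitted by some matrix $B(\gamma)$. If $B'$ fits $\gamma$ and $\|B-B'\|\le\delta$, then $\pi_B(\gamma)\notin E(B,\delta)$.
\end{lemma}
\begin{proof}
Let $M=DJ_0(\pi_0(\gamma))$. Then $M^T=\Sigma M\Sigma$, and $\ker M=\ker M^T$ by monotonicity. The pseudoinverse $G$ of $M$ therefore satisfies $G^T=\Sigma G\Sigma$ and $M^T(G-G^T)M=M^T-M$. The first identity says that $G-G^T=2K_{B(\gamma)}$ for some matrix $B(\gamma)$. The second is \eqref{fit}, since $\mathcal T_\gamma=\{(M\omega,\omega-M\omega):\omega\in\R^m\}$.

Now let $\zeta=DJ_B\,(\alpha,0)$ and $\zeta'=DJ_B\,(0,\beta)$, the derivative being taken at $\pi_B(\gamma)$. By \eqref{fit} for $B'$, we have $\ip\alpha{N\beta}=\ip{K_{B'-B}\zeta}{\zeta'}$. By \eqref{firm}, $\|\zeta\|^2\le\ip\alpha{P_1\alpha}$ and $\|\zeta'\|^2\le\ip\beta{P_2\beta}$. This proves the second assertion.
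\end{proof}

Given $(B,\rho,t)$, we say that $u=u_0+\omega$ is \emph{$k$-near} $u_0$ if
\[
\omega\in kT(u_0,t)\cap kT(u,t)\qquad\text{and}\qquad\psi^{u_0}((1+1/k)\omega)\le kt.
\]
A point $\gamma\in\mathcal G$ is \emph{$k$-decoupled for $(B,\rho,t)$} if \eqref{dec} holds at every $u$ that is $k$-near $\pi_B(\gamma)$.

Fix $B,k,\rho$ and a closed subset $E'$ of $E=E(B,\delta_k)$. Lemma \ref{Lcov}, applied to $E\setminus E'$, and Lemma \ref{Lloc} give the following statement. The constant $\Lambda_k$ depends only on $m$ and $k$.
\begin{itemize}
\item[$(*)$] For all $u_0$ outside a set of outer measure at most $\Lambda_k|E\setminus E'|$, inequality \eqref{dec} holds whenever $t\le1$, $u$ is $k$-near $u_0$ and $Q(u,t)\cap E'=\emptyset$.
\end{itemize}

\begin{lemma}\label{Lden}
Almost every regular $\gamma$ has the following property. For each $k$ and each rational $B$ with $\|B-B(\gamma)\|\le\delta_k$, there is $\rho>0$ such that $\gamma$ is $k$-decoupled for $(B,\rho,t)$ for all $t\le1$.
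\end{lemma}
\begin{proof}
Fix $k$ and $B$. Let $Z$ be the set of points $u_0=\pi_B(\gamma)$ for which the assertion fails. By Lemma \ref{Lfit}, $Z$ is disjoint from $E$. If $u$ is $k$-near $u_0$, then $Q(u,t)$ lies within distance $2(k+1)\rho$ of $u_0$. By $(*)$, the points of $Z$ at greater distance from $E'$ have outer measure at most $\Lambda_k|E\setminus E'|$. Let $\rho\to0$, and then choose $E'$ so that $|E\setminus E'|\to0$.
\end{proof}

\begin{lemma}\label{Lblow}
Let $\gamma=(z,v)$ be $n$-decoupled for $(B_n,\rho_n,t_n)$ for each $n$, and put $u_n=\pi_{B_n}(\gamma)$. Choose block diagonal $L_n$ with $\mathbb B\subset L_n^{-1}T(u_n,t_n)\subset\sqrt m\,\mathbb B$. Define
\[
\psi_n(\omega)=t_n^{-1}\psi^{u_n}(L_n\omega),\qquad
J_n(\omega)=t_n^{-1}L_n^T(J_{B_n}(u_n+L_n\omega)-z).
\]
Along a subsequence, $\psi_n\xrightarrow{e}\psi$, where $\psi(\alpha,\beta)=\psi'(\alpha)+\psi''(\beta)$ and $0\in\Omega=\inter\dom\psi$. The maps $J_n$ are eventually uniformly bounded on compact subsets of $\Omega$, and converge graphically to $\partial\psi$.
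\end{lemma}
\begin{proof}
Apply (P1) to the two summands of $\psi_n$. Since $\psi_n\le2$ on $\mathbb B$, we have $0\in\Omega$. Put $\Psi_n=t_n^{-1}\Psi^{u_n}(L_n\cdot)$. The point $u_n$ is $n$-near itself, so $|\Psi_n|\le3$ on $\frac\sigma2\mathbb B$. By \eqref{har} and (P1), the $\Psi_n$ are eventually uniformly bounded on each compact subset of $\Omega$.

Let $\omega$ range over such a subset. The bound just obtained shows that the sets $L_n^{-1}T(u_n+L_n\omega,t_n)$ contain a fixed ball about $0$. Hence all the points $u_n+L_n\omega$ are $n$-near $u_n$ for large $n$. By \eqref{dec}, the mixed differences of $\Psi_n$ at these $\omega$, over rectangles of a fixed small size, tend to zero uniformly. Subdividing a large rectangle into small ones, we get $\Psi_n\to\psi'-\psi''$ locally uniformly on $\Omega$. So the $J_n$ are locally bounded on $\Omega$, and $J_n(\omega)\to\nabla\psi(\omega)$ wherever this gradient exists.

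By (P4), we may assume that $J_n$ converges graphically to a maximal monotone operator $J_\infty$. Its graph contains that of $\nabla\psi$. The first inequality in \eqref{psi} gives $\dom J_\infty\subset\dom\psi$. Now $\partial\psi(\omega)$ is the closed convex hull of the limits of nearby gradients, plus the normal cone to $\dom\psi$ \cite[Theorem 25.6]{R70}. Maximality of $J_\infty$ therefore gives $\partial\psi\subset J_\infty$, and maximality of $\partial\psi$ gives equality.
\end{proof}

We must still remove the truncation. If $\Phi$ has a kink at $z$, then the untruncated boxes do not shrink to a point as $t\to0$, but fill part of a translate of $A(z)$. The next lemma shows that one matrix fits all the relevant points of this set.

For rational $\epsilon>0$ and $(z,v)\in\mathcal G$, put
\[
D_\epsilon(z,v)=\{d: v+sd\in A(z)\text{ for }-\epsilon\le s\le1+\epsilon\}.
\]
This set contains $0$, and the map $D_\epsilon$ has closed graph. So the functions $u\mapsto\dist(e,D_\epsilon(\pi_0^{-1}u))$ are Borel. Let $\mathcal G_1$ consist of the regular points that satisfy Lemma \ref{Lden} and at which all these functions are approximately continuous. It suffices to check rational $e$, so $\mathcal G_1$ has full measure.

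\begin{lemma}\label{Lface}
Let $\gamma=(z,v)$ and $\gamma'=(z,v+d)$ belong to $\mathcal G_1$, with $d\in D_\epsilon(\gamma)$ for some $\epsilon$. Then $B(\gamma')$ fits $\gamma$.
\end{lemma}
\begin{proof}
Take a finite cycle of vectors $(\zeta_i,\nu_i)\in\mathcal T_\gamma$. By differentiability and approximate continuity, as $r\to0$ there are points and directions
\[
(z_i,v_i)=\gamma+r(\zeta_i,\nu_i)+o(r)\in\mathcal G,\qquad d_i\in D_\epsilon(z_i,v_i),\qquad d_i\to d.
\]
Choose rational $B_n$ with $\|B_n-B(\gamma')\|\le\delta_n$, and take $\rho_n$ from Lemma \ref{Lden} at $\gamma'$. Put
\[
u_n=\pi_{B_n}(\gamma'),\qquad \omega_i=\pi_{B_n}(z_i,v_i+d_i)-u_n=d_i-d+O(r).
\]
Choose $r=r_n\to0$ so small that $\|\omega_i\|\le\rho_n$. We apply Lemma \ref{Lblow} at $\gamma'$ with $t_n=r_n^2$.

We first locate the points $\omega_i$ in this rescaling. Monotonicity between $(z_i,v_i+sd_i)$ and $(z,v+s'd)$, for $|s|,|s'|\le\epsilon$, gives
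\[
|\ip{d_i}{z_i-z}|+|\ip d{z_i-z}|=O(r^2).
\]
Apply \eqref{psi} to the points $(z_i,v_i+sd_i)$ and $(z,v+sd)$. For $-\epsilon\le s\le1+\epsilon$ we obtain
\[
\psi^{u_n}(sd_i-d)=O(r^2),\qquad\psi^{u_n}((s-1)d)=0.
\]
With $\epsilon'=\epsilon^2/(1+2\epsilon)$ and $\mu=\epsilon/(1+2\epsilon)$, we have
\begin{align*}
(1+\epsilon')(d_i-d)&=(1-\mu)\big((1+\epsilon)d_i-d\big)+\mu\big(-(1+\epsilon)d\big),\\
-\epsilon'(d_i-d)&=\mu(-\epsilon d_i-d)+(1-\mu)\epsilon d.
\end{align*}
By convexity and \eqref{psi}, $\psi^{u_n}$ is $O(r^2)$ at $(1+\epsilon')\omega_i$ and at $-\epsilon'\omega_i$. So the vectors $L_n^{-1}\omega_i$ are bounded, and their cluster points lie in $(1+\epsilon')^{-1}\dom\psi\subset\Omega$.

By Lemma \ref{Lblow}, the pairs $(L_n^{-1}\omega_i,t_n^{-1}L_n^T(z_i-z))$ converge along a subsequence to points of the graph of $\partial\psi$. This graph is cyclically monotone, so
\[
\sum_i\ip{\omega_i}{z_{i+1}-z_i}\le o(r^2).
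\]
On the other hand, $v_i\pm\epsilon d_i\in A(z_i)$ implies
\[
|\ip{d_i}{z_{i+1}-z_i}|\le\epsilon^{-1}\ip{v_{i+1}-v_i}{z_{i+1}-z_i}.
\]
Divide by $r^2$ and pass to the limit. Constant vectors contribute nothing to a cyclic sum, and we get
\[
\sum_i\ip{\nu_i+\zeta_i-K_{B(\gamma')}\zeta_i}{\zeta_{i+1}-\zeta_i}\le\epsilon^{-1}\sum_i\ip{\nu_{i+1}-\nu_i}{\zeta_{i+1}-\zeta_i}.
\]
Now take finer and finer cycles on the ellipse $(\zeta,\nu)\cos s+(\zeta',\nu')\sin s$. The right-hand side tends to $0$. The left-hand side tends to
\[
\pi\big(\ip\nu{\zeta'}-\ip{\nu'}\zeta-2\ip{K_{B(\gamma')}\zeta}{\zeta'}\big).
\]
Exchanging the two vectors changes the sign of this expression, so it vanishes.
\end{proof}

\subsection{The proof of Theorem \ref{T1}}
\emph{Step 1: the error bound.} By Mignot's theorem \cite{Mig}, the maximal monotone operator $A^{-1}$ is single-valued and differentiable at almost every $v$. Since $C$ is bounded, for such $v$ there is $\ell_0$ with $\|z'-z^*\|\le\ell_0\|v'-v\|$ whenever $v'\in A(z')$.

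Given $z\in C$, choose $z'$ with $v+z-z'\in A(z')$. Then $f_v(z',z)\ge\|z-z'\|^2$, so $\gap(z)\ge\frac12\|z-z'\|^2$. This proves (i) with $\ell=2(1+\ell_0)^2$.

\smallskip
\emph{Step 2: removing the truncation.} Fix $k$, a rational $B$ and an integer $\rho$. We claim that almost every $\gamma\in\mathcal G_1$ with $\|B-B(\gamma)\|\le\delta_k$ is $k$-decoupled for $(B,\rho,t)$ for all small $t$.

Put $u_0=\pi_B(\gamma)$. Choose a closed set $E'\subset E\cap\pi_B(\mathcal G_1)$ with $|E\setminus E'|$ arbitrarily small. By $(*)$, it suffices to show that, for small $t$, the box $Q(u,t)$ misses $E'$ whenever $u$ is $k$-near $u_0$.

Suppose not. Passing to the limit as $t\to0$, we find $u=u_0+\omega$ and $u'\in E'$ such that
\[
\psi^{u_0}((1+1/k)\omega)=\psi^{u_0}(-\omega/k)=0,\qquad\psi^u(\pm(u'-u)/\sigma)=0.
\]
By \eqref{flat}, the points $u_0,u,u'$ lie in the relative interior of the same face of the convex set $J^{-1}(Ju_0)$. So the segment from $u_0$ to $u'$ can be prolonged at both ends inside this set. By Lemma \ref{Lface}, $B(\gamma)$ fits $\pi_B^{-1}(u')$. Lemma \ref{Lfit} then gives $u'\notin E$, a contradiction.

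\smallskip
\emph{Step 3: the limit.} For almost every $v$, Step 1 applies and $\gamma=(z^*,v)\in\mathcal G_1$ satisfies all the countably many claims of Step 2. Put $B=B(\gamma)$, and choose rational $B_n$ with $\|B_n-B\|\le\delta_n$. Since $X$ and $Y$ have interior points, $j_1(u_n;\cdot)$ and $j_2(u_n;\cdot)$ are coercive at $u_n=\pi_{B_n}(\gamma)$. Choose an integer $\rho_n$ so large that the truncation in $T(u_n,1)$ is inactive. By Step 2, Lemma \ref{Lblow} applies along a subsequence of the given sequence $t_n$.

Put $S_n=t_nL_n^{-T}$ and $\bar S_n=S_n/\sqrt{t_n}$. Since $T(u_n,t_n)\supset\sqrt{t_n}\,\mathbb B$, the $\bar S_n$ are bounded, and we may assume that $\bar S_n\to S$. Let $g=\psi^*$, and write $g(x,y)=g'(x)+g''(y)$ for the conjugates of $\psi'$ and $\psi''$. Then $g\ge g(0)=0$. The sublevel sets of $g$ are bounded because $0\in\Omega$.

If $\dom g$ had empty interior, then $\psi$ would vanish on a line through $0$. This line would lie in $\Omega$. Each of its points would then eventually belong to $L_n^{-1}T(u_n,t_n)\subset\sqrt m\,\mathbb B$, which is impossible.

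The map $J_n^{-1}$ is the operator of the bifunction
\begin{equation}\label{til}
f_n(z,w)-\ip{K_{B_n}\bar S_nz}{\bar S_nw}+\tfrac12\|\bar S_nw\|^2-\tfrac12\|\bar S_nz\|^2 .
\end{equation}
So these operators converge graphically to $\partial g$. Let $\widetilde\Phi_n$ be the convex-concave function with bifunction \eqref{til} and $\widetilde\Phi_n(0)=0$. Put
\[
G_n(a,y)=\max_x\{\ip ax-\widetilde\Phi_n(x,y)\},
\]
with the value $+\infty$ for infeasible $y$. This function is closed and jointly convex. Moreover, $(x,b)\in\partial G_n(a,y)$ if and only if $(x,y)=J_n(a,b)$: one implication is the subgradient inequality, and the other follows by maximality. By (P2), $G_n\xrightarrow{e}\psi'(a)+g''(y)$.

Let $(x_n,y_n)\to(x,y)\in\inter\dom g$. By (P1), $G_n(\cdot,y_n)\xrightarrow{e}\psi'+g''(y)$. Conjugation gives $\widetilde\Phi_n(\cdot,y_n)\xrightarrow{e}g'-g''(y)$. Symmetrically, $-\widetilde\Phi_n(x_n,\cdot)\xrightarrow{e}g''-g'(x)$. Hence the sections of \eqref{til} at $(x_n,y_n)$ epi-converge to $g-g(x,y)$.

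Removing the quadratic terms gives (ii) with $h=g-\frac12\|S\cdot\|^2$. This function is convex because the sections of $f_n$ are convex. It is nonnegative because $0\in\partial g(0)=\partial h(0)$. \qed

\section{Centered Golden Ratio Algorithm}\label{alg}
Theorem \ref{T1} describes the sections at interior points of $\dom h$. An exact minimizer may approach the boundary of this set. We therefore take a central point of a set of approximate minimizers, for example its centroid.

\medskip\hrule
\begin{algorithm}[Centered golden ratio algorithm]\label{A1}\leavevmode

\noindent\textbf{Initialization:} Let $\varphi=(1+\sqrt5)/2$. Choose $\lambda>0$, $\theta\in(0,1)$, $\kappa\in(0,1/m)$ and $t>0$.

\noindent\textbf{Start:} Find a $(t,\kappa)$-centered point $z_0$. Set $\bar z_{-1}=z_0$ and $n=0$.

\noindent\textbf{Iterative Steps:} Put
\[
\bar z_n=\frac{(\varphi-1)z_n+\bar z_{n-1}}\varphi,\qquad
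\chi_n(w)=f_v(z_n,w)+\frac1{2\lambda}\|w-\bar z_n\|^2 .
\]
Let $z_{n+1}$ be any $\kappa$-central point of $\{\chi_n\le\min\chi_n+t\theta^n\}$. If $\|z_{n+1}-z_n\|+\|z_{n+1}-\bar z_n\|>\theta^{n/2}$, then halve $t$ and return to Start. Otherwise increase $n$ and repeat.
\end{algorithm}
\hrule\medskip

\begin{remark}
By Lemma \ref{Lcen}, Start can be carried out with finitely many sections, for instance by testing a dense sequence of points. We make no attempt to optimize this search, since it will be performed only finitely often.
\end{remark}

\subsection{Centered points in a blow-up}
From now on, fix $v$ as in Theorem \ref{T1} and write $K=K_B$. For a blow-up, define $F_z^\infty$, $\gap_\infty$ and $W_\infty$ as in Sect.~\ref{pre}, using $f_\infty$ and the seminorm $\|S\cdot\|$.

By (P3), the rescaled gaps and the rescaled sets $W$ converge to these objects along sequences that tend to a point of $\inter\dom h$. The function $\gap_\infty-h$ is continuous, and $h$ is continuous on segments in its domain. Hence Theorem \ref{T1}(i) gives
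\begin{equation}\label{eb}
\|Sz\|^2\le\ell\gap_\infty(z)\qquad\text{for all }z\in\dom h.
\end{equation}

\begin{lemma}\label{Lint}
Fix a blow-up and $\kappa>0$. Suppose that $z^*+S_nz_n$ is $(t_n,\kappa)$-centered for each $n$. Then $\{z_n\}$ is bounded, and its cluster points lie in $\inter\dom h$.
\end{lemma}
\begin{proof}
By Lemma \ref{Lcen} and Theorem \ref{T1}(i), the vectors $\bar S_nz_n$ are bounded and
\[
f_n(z_n,w)\ge-1/\kappa-\tfrac12\|\bar S_n(w-z_n)\|^2.
\]
So $f_n(w,z_n)\le\Lambda$ for a fixed $w\in\inter\dom h$. Apply (P3) to $f_n(w,\cdot)+\frac12\|\bar S_n\cdot\|^2$. This shows that $\{z_n\}$ is bounded, and we may assume that $z_n=(x_n,y_n)\to z\in\dom h$.

By epi-convergence, $f_n(w,w')\ge-\Lambda$ for large $n$ when $w$ lies in a compact subset of $\inter\dom h$ and $w'$ is bounded. In particular, $f_n(z_n,\cdot)\le\Lambda$ on some fixed ball. By convexity and \eqref{cen}, $|f_n(z_n,\cdot)|\le\Lambda$ on $z_n+r\mathbb B$ for a fixed $r>0$.

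Let $\Phi_n$ be the convex-concave function with bifunction $f_n$ and $\Phi_n(z_n)=0$. We have shown that $\Phi_n(x,y_n)$ and $\Phi_n(x_n,y)$ are bounded for $(x,y)\in z_n+r\mathbb B$. On this set, Lemma \ref{L9} gives
\begin{equation}\label{ref}
\begin{aligned}
\Phi_n(x_n+\alpha,y)+\Phi_n(x_n-\alpha,y)&\le\Lambda,\\
\Phi_n(x,y_n+\beta)+\Phi_n(x,y_n-\beta)&\ge-\Lambda .
\end{aligned}
\end{equation}
Choose a product of closed balls $U_1\times U_2\subset\inter\dom h\cap(z+\frac r2\mathbb B)$. Apply the lower bound on $f_n(w,w')$ with $w=(x,y)\in U_1\times U_2$ and $w'=(x_n,y)$ or $(x,y_n)$. It shows that $\Phi_n$ is bounded on $U_1\times U_2$.

For $y\in U_2$, convexity now bounds $\Phi_n(\cdot,y)$ from below on the whole ball $\|x-x_n\|\le r$, and \eqref{ref} bounds it from above. Repeating this argument in $y$ bounds $\Phi_n$ on $z_n+r\mathbb B$. So the operators of $f_n$ are nonempty and uniformly bounded near $z$. By graphical convergence, a neighborhood of $z$ lies in $\dom A_\infty\subset\dom h$.
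\end{proof}

\begin{lemma}\label{Lrec}
For $M\ge1$ and $\kappa>0$ there is $\kappa'>0$, depending only on $M$, $\kappa$ and $\|B\|$, with the following property. In any blow-up, let $s>0$, and let $V\subset\{g\le Ms\}$ be a body that contains a translate of $M^{-1}\{g\le s\}$. Then every $\kappa$-central point $z$ of $V$ is $\kappa'$-central in $W_\infty(z,s)$.
\end{lemma}
\begin{proof}
We have
\[
F_z^\infty(w)=g(w)+\ip{(K-I)Sz}{Sw}-h(z)+\tfrac12\|Sz\|^2.
\]
Since $g(z)\le Ms$ and $\|Sw\|^2\le2g(w)$, it follows that $\frac12g-\Lambda s\le F_z^\infty\le2g+\Lambda s$. Hence $W_\infty(z,s)\subset\Lambda\{g\le s\}$. For $w\in W_\infty(z,s)$ this gives $z-w\in\Lambda(V-V)$. By \eqref{cen}, the point $z+(z-w)/\Lambda$ lies in $V$ for a larger $\Lambda$, and $F_z^\infty\le\Lambda s$ there. Since $F_z^\infty(z)=0$, shortening this step by another constant factor brings it into $W_\infty(z,s)$.
\end{proof}

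\subsection{The convergence rate of the algorithm}
\begin{theorem}\label{T2}
Let $v$ belong to the set of full measure in Theorem \ref{T1}, and let $2\lambda\|B\|<\varphi$. There is $\theta_0<1$ such that, for all $\theta\in[\theta_0,1)$ and all choices of $\kappa$ and $t$, Algorithm \ref{A1} restarts finitely often and
\[
\|z_n-z^*\|=O(\theta^{n/2}).
\]
\end{theorem}
\begin{proof}
Suppose that a run is never restarted. Then $z_n$ and $\bar z_n$ converge at the stated rate to a common limit $z$. By continuity, $z$ minimizes $f_v(z,\cdot)+\frac1{2\lambda}\|\cdot-z\|^2$, so $z=z^*$. It remains to show that a run with small $t$ is never restarted.

\smallskip
\emph{Step 1: the iteration in a blow-up.} The function $\bar h(\xi)=\min\{h(z):Sz=\xi\}$ is closed and convex, because $g$ has bounded sublevel sets. Let $e\in\partial\bar h(\xi)+K\xi$, and let $z$ attain $\bar h(\xi)$. Then $\gap_\infty(z)\le\frac12\|e\|^2$, so \eqref{eb} gives
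\begin{equation}\label{calm}
\|\xi\|^2\le\tfrac\ell2\|e\|^2 .
\end{equation}
Consider the golden ratio iteration
\begin{equation}\label{gr}
\bar\xi_n=\frac{(\varphi-1)\xi_n+\bar\xi_{n-1}}\varphi,\qquad
\xi_{n+1}=\operatorname{prox}_{\lambda\bar h}(\bar\xi_n-\lambda K\xi_n).
\end{equation}
Put $d_n=\|\xi_n-\xi_{n-1}\|$ and $\mathcal E_n=\varphi^2\|\bar\xi_n\|^2+\frac\varphi2d_n^2$. For the solution $0$ and $n\ge1$, the basic estimate in the proof of \cite[Theorem 1]{Mal} (see also \cite{HSM}) reads
\[
\varphi^2\|\bar\xi_{n+1}\|^2\le\varphi^2\|\bar\xi_n\|^2-\varphi\|\xi_n-\bar\xi_n\|^2-\varphi d_{n+1}^2+2\lambda\|B\|d_nd_{n+1}.
\]
Therefore
\[
\mathcal E_n-\mathcal E_{n+1}\ge\varphi\|\xi_n-\bar\xi_n\|^2+(\varphi/2-\lambda\|B\|)(d_n^2+d_{n+1}^2).
\]
Apply \eqref{calm} at $\xi_{n+1}$ with $e=(\bar\xi_n-\xi_{n+1})/\lambda+K(\xi_{n+1}-\xi_n)$. This gives $\mathcal E_n\le\Lambda(\mathcal E_n-\mathcal E_{n+1})$, so $\mathcal E_n$ decreases geometrically.

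The map \eqref{gr} on the states $s_n=(\xi_n,\bar\xi_{n-1})$ is Lipschitz and fixes $0$. Hence there are $n_0$ and $\Lambda_0$, depending only on $\lambda$, $\|B\|$ and $\ell$, with the following property. Even if each $\xi_{n+1}$ is computed with an error of at most $\sqrt{2\lambda}$,
\begin{equation}\label{blk}
\|s_{n_0}\|\le\tfrac14\|s_0\|+\Lambda_0,\qquad
\|s_n\|\le\Lambda_0(\|s_0\|+1)\quad(n\le n_0).
\end{equation}
Set $\theta_0=2^{-1/n_0}$ and $M=\max\{4\Lambda_0,\sqrt{2\ell/\kappa}\}$.

Now run $n_0$ steps of Algorithm \ref{A1} for $f_\infty$, with tolerances $\theta^n$, starting from a state with $\|s_0\|\le M$. Here $\xi_n=Sz_n$, and up to a constant the objective is
\[
\chi(w)=h(w)+\ip{K\xi_n}{Sw}+\tfrac1{2\lambda}\|Sw-\bar\xi_n\|^2.
\]
By strong convexity in $Sw$, the $\xi_n$ follow \eqref{gr} with errors at most $\sqrt{2\lambda}$. So $\|s_{n_0}\|\le M/2$.

By \eqref{blk}, $g/\Lambda-\Lambda\le\chi\le\Lambda g+\Lambda$, and the tolerances lie in $[\frac12,1]$. The last set of approximate minimizers thus lies in $\{g\le\Lambda\}$. It also contains the image of $\{g\le1\}$ under a homothety of fixed ratio about a minimizer of $\chi$. By Lemma \ref{Lrec}, $z_{n_0}$ is $\kappa'$-central in $W_\infty(z_{n_0},\theta^{n_0})$. The constant $\kappa'$ depends neither on the blow-up nor on $z_0$.

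\smallskip
\emph{Step 2: the original iteration.} Put $\tau_n=t\theta^n$ and $\kappa_1=\min\{\kappa,\kappa'/2\}$. Call an index $n$ \emph{good} if $z_n$ is $(\tau_n,\kappa_1)$-centered and
\[
\|(z_n-z^*,\bar z_{n-1}-z^*)\|\le M\sqrt{\tau_n}.
\]
The index $0$ is good by Lemma \ref{Lcen} and Theorem \ref{T1}(i).

We claim that, if $n$ is good and $\tau_n$ is small enough, then $n+n_0$ is good. We claim also that the intermediate states lie within $(\Lambda_0(M+1)+1)\sqrt{\tau_n}$ of $(z^*,z^*)$.

Otherwise there is a sequence of counterexamples whose values $\tau_n$ tend to $0$. Take a blow-up at these scales. By Lemma \ref{Lint}, the rescaled initial points converge along a subsequence to a point of $\inter\dom h$. We may assume that $(\bar z_{n-1}-z^*)/\sqrt{\tau_n}$ converges as well. By Theorem \ref{T1} and (P3), the rescaled sets of approximate minimizers converge to the corresponding body for $f_\infty$. Along a further subsequence, the next iterates converge to a $\kappa$-central point of this body. This point again lies in $\inter\dom h$.

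Repeating the argument $n_0$ times produces a run of the kind studied in Step 1. Since $M/2<M\theta^{n_0/2}$ and $\kappa_1<\kappa'$, the late members of the subsequence satisfy the claim. This is a contradiction.

For small $t$, all multiples of $n_0$ are therefore good. Hence $\|z_n-z^*\|+\|\bar z_n-z^*\|\le\Lambda\sqrt t\,\theta^{n/2}$, with $\Lambda$ independent of $t$. The restart test is never triggered once $t$ is small enough.
\end{proof}

\begin{remark}
Neither $B$ nor $\theta_0$ needs to be known. At successive restarts, let $(\lambda,\theta)$ run through a sequence in which every rational pair in $(0,\infty)\times(0,1)$ occurs infinitely often. The proof shows that there are still finitely many restarts, and that the last run converges $R$-linearly.
\end{remark}

\subsection{A superlinear variant}
The left-hand side of (LC) determines the bilinear part of a blow-up. The next algorithm uses this fact.

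\medskip\hrule
\begin{algorithm}[Centered secant algorithm]\label{A2}\leavevmode

\noindent\textbf{Initialization:} Choose $\kappa\in(0,1/m)$ and $t>0$.

\noindent\textbf{Start:} Find a $(t,\kappa)$-centered point $z$, and set $k=1$.

\noindent\textbf{Iterative Steps:}
\begin{enumerate}
\item Choose bases $\{\alpha_i\}$ of $\R^p\times\{0\}$ and $\{\beta_j\}$ of $\{0\}\times\R^q$ of largest determinant, subject to $z+4\alpha_i,\ z+4\beta_j\in W(z,t)$. Define $\widehat K=K_{\widehat B}$ by
\[
\ip{\widehat K\beta_j}{\alpha_i}=f(z+\beta_j,z+\alpha_i)-f(z+\beta_j,z)-f(z,z+\alpha_i).
\]
\item Find a solution $\widehat w$ of the EP on $C$ with bifunction
\[
\widehat f(w,w')=f_v(z,w')-f_v(z,w)+\ip{\widehat K(w-z)}{w'-z}.
\]
Let $z^+$ be the centroid of $\{w:\widehat f(\widehat w,w)+\frac12\|w-\widehat w\|^2\le2^{-k}t\}$.
\item If $z^+$ is $(2^{-k}t,\kappa)$-centered, replace $(z,t,k)$ by $(z^+,2^{-k}t,k+1)$. Otherwise decrease $k$ by one. If now $k=0$, halve $t$ and return to Start.
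\end{enumerate}
\end{algorithm}
\hrule\medskip

Each iteration uses at most $q+1$ new sections. The model $\widehat f$ is monotone and satisfies (LC). Its EP can be solved by the ordinary golden ratio algorithm, using only the section at $z$.

\begin{theorem}\label{T3}
For almost every $v$ there is $\kappa_0>0$ with the following property. If $\kappa\le\kappa_0$, then Algorithm \ref{A2} restarts finitely often, and its current point $z_n$ after $n$ iterations satisfies
\[
\lim_{n\to\infty}\|z_n-z^*\|^{1/n}=0.
\]
Moreover, there is a single method which, for every $\Phi$ and almost every $v$, finds a point within distance $\varepsilon$ of $z^*$ using $o(\log(1/\varepsilon))$ sections.
\end{theorem}
\begin{proof}
Let $2\kappa_0$ be the constant of Lemma \ref{Lrec} for $M=1$ and centrality $1/m$. Fix $\kappa\le\kappa_0$ and $k$. We claim that the test in step 3 succeeds whenever $t$ is small enough.

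Suppose not, and take a blow-up along a sequence of failures. By Lemma \ref{Lint}, we may assume that the rescaled current points tend to some $z\in\inter\dom h$. The rescaled sets $W$ tend to the body $W_\infty(z,1)$, which contains $z$ in its interior. So the rescaled bases converge along a subsequence to bases, and all points used in step 1 have limits in $\inter\dom h$. It follows that the rescaled matrices $t_n^{-1}S_n^T\widehat KS_n$ tend to $S^TKS$. By (P2), the operators of the rescaled models converge graphically to $A_\infty$.

By \eqref{eb}, the zeros of $A_\infty$ form the nonempty bounded set $\{g=0\}$. By (P4), the rescaled points $\widehat w$ converge along a subsequence to a point of this set, which lies in $\ker S$. Up to additive constants, the rescaled functions $\widehat f(\widehat w,\cdot)+\frac12\|\cdot-\widehat w\|^2$ therefore epi-converge to $g$. Each has minimum $0$. By (P3), the rescaled points $z^+$ converge to the centroid of $\{g\le2^{-k}\}$.

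By Lemma \ref{Lrec}, this centroid is $2\kappa_0$-central in its own set $W_\infty(\cdot,2^{-k})$. So the test eventually succeeds, a contradiction. This proves the claim.

Every restart halves $t$. The claim for $k=1$ thus shows that restarts cease. After the last one, $k$ stays positive, so at least half of the iterations succeed and $t\to0$. The claim then implies $k\to\infty$. Hence the value $t_n$ of $t$ after $n$ iterations satisfies $t_n^{1/n}\to0$. Finally,
\[
\|z_n-z^*\|^2\le\ell\gap(z_n)\le\ell t_n/\kappa.
\]

For the last assertion, interleave the runs with $\kappa=1/(m+i)$ for $i\ge1$. Give the $i$-th run a fraction $2^{-i}$ of the sections, and report the point with the smallest gap found so far. One of the runs has $\kappa\le\kappa_0$, and it is slowed down only by a constant factor.
\end{proof}

\section{Illustrations}\label{ill}
\begin{example}
Let $\Phi(x,y)=x\sqrt y$ on $[0,1]^2$. If both coordinates of $v$ are negative, then the solution is the origin. At $z=(0,s)$, $z'=(0,0)$ and $z''=(s,0)$, the left-hand side of (LC) equals $s^{3/2}$. So (LC) can fail in every neighborhood of the solution for an open set of $v$.
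\end{example}

\begin{example}
On $[-1,1]^2$, let
\[
\Phi(x,y)=|x|^{3/2}-|y|^{3/2}+\epsilon\,xy\,(x^2+y^2)^{-1/4}.
\]
The second derivatives of the last term are $O(\epsilon\|z\|^{-1/2})$, so $\Phi$ is convex-concave for small $\epsilon>0$. For $v=0$, the rescaling $S_n=t_n^{2/3}I$ reproduces $\Phi$, whose coupling is not bilinear. So a nonlinear coupling can survive at every scale for an exceptional $v$.
\end{example}

Our last result shows that Theorem \ref{T3} needs whole sections. Its proof adapts the classical nested interval construction \cite{NY} so that it works for almost all $v$ at once.

\begin{proposition}\label{P1}
Consider any deterministic method that minimizes $\phi(x)-vx$ on $[0,1]$ by querying values and subgradients at points $x_1,x_2,\dots$. There is a convex $1$-Lipschitz function $\phi$ such that, for almost every $v\in(0,1)$, the minimizer $x^*$ satisfies $\liminf|x_n-x^*|^{1/n}\ge1/64$.
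\end{proposition}
\begin{proof}
We define the derivative of $\phi$ at random, starting from the cell $(I,V)=([0,1],[0,1])$. Divide $I$ into eight equal parts. By a fair coin, select either parts $1$ and $8$ or parts $3$ and $6$. Pair the left part with the lower half of $V$ and the right part with the upper half, and recurse on these two cells with independent coins. To the left of, between and to the right of the selected parts, let the derivative equal the minimum, the midpoint and the maximum of $V$, respectively.

This defines a nondecreasing function almost everywhere. Whatever the coins, its mean over $I$ is the midpoint of $V$ in every cell. Let $\phi$ be its integral from $0$.

Fix a non-dyadic $v$. The cells with $v\in V$ give nested closed intervals $I_k$ of length $8^{-k}$, whose common point is $x^*$. Reveal the coins of all other cells. The answer to a query outside $I_k$ is then determined by $I_1,\dots,I_k$.

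Put $k_0=0$, and let $k_n$ be the first $k>k_{n-1}$ with $\dist(x_n,I_k)>8^{-k}/3$. Given $I_{k-1}$, the two candidates for $I_k$ are at distance $8^{-k}$ from each other. So, conditionally on the past, $k_n-k_{n-1}$ is dominated by a geometric variable of mean $2$. Hence $\limsup k_n/n\le2$ almost surely, while $|x_n-x^*|\ge8^{-k_n}/3$. Fubini's theorem gives one choice of coins that works for almost every $v$.
\end{proof}

\section{Conclusions}
For every continuous convex-concave function and almost every linear perturbation, the Lipschitz-type condition holds in all blow-ups at the solution. As a result, a centered golden ratio algorithm converges $R$-linearly and a secant variant converges $R$-superlinearly, with no smoothness or strong monotonicity assumption. Three questions remain open: whether exact proximal steps can replace central points, whether centered points can be found at a cost that gives a useful bound on the initial phase, and which monotone bifunctions beyond saddle point problems have similar blow-ups.

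\end{document}
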